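\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Rare Instances in Supervised Contrastive Learning:\\ Optimal Embeddings and a Transition at Equal Loss Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised contrastive learning (SupCL) avoids class collapse by mixing a self-supervised loss, with weight $\alpha$, into the supervised loss. When all instances are distinct and the dimension is large, the minimizers are known, and no instance is closer to another class than to its own. We ask what happens when the classes are balanced but the instances inside a class are unequally frequent. For arbitrary frequencies, we show that at low temperature the optimal distances inside a class record log-frequency, clipped at the $\alpha/(1-\alpha)$-quantile. The clipping disappears at the standard choice $\alpha=1/2$, which is a sharp transition. Below it, the within-class variance controls the distance of every instance from its class. Above it, sufficiently rare instances of all classes leave their classes and gather at one point, and we find the exact exponent of the frequency at which this happens. In fixed dimension, the same transition produces outliers even when all instances are distinct.
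\end{abstract}

\section{INTRODUCTION}

Supervised contrastive learning (SupCL) trains an encoder by pulling together the embeddings of instances that share a label \citep{khosla}. On its own, this objective maps each class to one point \citep{graf}, which is called \emph{class collapse} and harms transfer \citep{islam,chen}. A common remedy gives weight $1-\alpha$ to the supervised loss and weight $\alpha$ to a self-supervised loss. \citet{lee} solved the resulting problem in large dimension. The minimizers belong to their Simplex-to-Simplex Embedding Model (SSEM), in which each class is a regular simplex. Class collapse is avoided exactly when $\alpha$ exceeds an explicit threshold, and for every $\alpha$ an instance is at least as close to its classmates as to any other instance. This theory therefore bounds $\alpha$ only from below.

However, SSEM treats all members of a class alike. Real classes contain common patterns and rare ones, even when the class sizes are equal \citep{sohoni}. The within-class variance, by which class collapse is measured, hardly depends on the rare ones. This leads to our question: \emph{once the self-supervised loss has spread a class out, where do its rare members go?}

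We answer it for the same loss, allowing instances to repeat. The answer bounds $\alpha$ from above. With $m$ classes and temperature $\tau$, our contributions are the following.
\begin{itemize}
\item In Sec.~\ref{sec:optimal}, we introduce the Clipped-Surprisal Embedding Model (CSEM) and prove that it describes the optimal geometry inside each class, with an error bound that holds for every instance, however rare. The embedding records the frequencies of the most common $\alpha/(1-\alpha)$ fraction of a class and places the rest on one shell. For a fixed number of distinct inputs, we give a finer formula with exponentially small error.
\item In Sec.~\ref{sec:worst} and Sec.~\ref{sec:rare}, we show that $\alpha=1/2$ is critical. For $\alpha<1/2$, a small variance keeps every instance near its class. For $\alpha>1/2$, adding instances of total frequency $e^{-s/\tau}$ to uniform classes makes the added instances gather at one point, whatever their labels, once $s>1+1/m$. This exponent is sharp.
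\item In Sec.~\ref{sec:fixed}, we show that the transition does not depend on repetition. In fixed dimension with many distinct instances, the minimizers have distant outliers for $\alpha>1/2$ and none for $\alpha<1/2$.
\end{itemize}

\section{RELATED WORK}

\paragraph{Optimal Embeddings in SupCL.}
\citet{graf} proved that the supervised loss is minimized by collapsed classes on a regular simplex. \citet{chen} added a class-conditional loss and showed that spread-out classes can then have a lower loss. The closest work to ours is \citet{lee}, whose setting is the case of ours in which all instances are distinct. \citet{vock} treat general weighted InfoNCE losses as distance geometry problems and characterize when an entropic lower bound is attained.

\paragraph{Imbalanced Classes.}
Unequal class sizes distort the simplex of class means \citep{behnia,vock,jeong}, and very small classes can merge with each other. This \emph{minority collapse} was found by \citet{fang}, and \citet{nguyen} give non-asymptotic conditions for it under contrastive losses. \citet{maity} study under-represented groups in self-supervised learning through a block model. In these works the imbalance is between the groups that define the positive pairs. Our imbalance lies inside the classes, so the supervised loss ties each rare instance to a large class. Theorem~\ref{thm:rare} is a relative of minority collapse, and it determines when this tie breaks.

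\paragraph{Subclasses.}
\citet{chen} model a class as a mixture of latent subclasses and bound the transfer error in terms of their spread. \citet{xue} attribute the merging of subclasses to the bias of gradient descent. We know of no earlier description of the minimizers of the combined loss under unequal frequencies inside a class, and of no earlier result that singles out $\alpha=1/2$.

\medskip
We borrow two tools. The reduction to a strictly convex problem in the Gram matrix, with the symmetry that follows from uniqueness, appears in \citet{behnia}, \citet{nguyen} and \citet{vock}. Lemma~\ref{lem:div}, which we prove directly, is an instance of the maximum diversity theorem of \citet{leinster}.

\section{PROBLEM FORMULATION}

There are $m\ge2$ classes of $n\ge2$ instances each, and the encoder maps an instance $x$ to a unit vector $f(x)\in\mathbb{R}^d$. As in the main text of \citet{lee}, each instance has one view. Let
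\[
P(x'\mid x)=\frac{\exp(f(x)^\top f(x')/\tau)}{\sum_{x''}\exp(f(x)^\top f(x'')/\tau)},
\]
where the sum runs over all $mn$ instances. The loss $\loss_{\rm Sup}$ is the average of $-\log P(x'\mid x)$ over the $mn(n-1)$ ordered pairs of different members of a class, and $\loss_{\rm Self}$ is the average of $-\log P(x\mid x)$. The SupCL loss is
\[
\loss=(1-\alpha)\loss_{\rm Sup}+\alpha\loss_{\rm Self}.
\]

We partition each class into \emph{subclasses} whose members must share an embedding. This is forced when they are copies of one input, and it models inputs that the encoder cannot tell apart. The embeddings are otherwise free. There are $N$ subclasses in total, $I_i$ indexes those of class $i$, and $j\sim k$ means that $j$ and $k$ belong to the same class. Subclass $j$ has embedding $u_j$ and contains a fraction $q_j$ of its class, which we call its \emph{frequency}. Put
\[
G_{jk}=u_j^\top u_k,\qquad K_{jk}=e^{(G_{jk}-1)/\tau},\qquad Z_j=\sum_{k=1}^N q_kK_{jk}.
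\]
Class $i$ has mean $\mu_i=\sum_{j\in I_i}q_ju_j$ and within-class variance
\[
\Var[U_i]=1-\|\mu_i\|^2=\sum_{j,k\in I_i}q_jq_k(1-G_{jk}).
\]
Expanding the logarithms gives $\loss=\log n+F/(m\tau)$, where
\begin{equation}\label{eq:F}
F(G)=\tau\sum_{j=1}^N q_j\log Z_j+\lambda\sum_{i=1}^m\Var[U_i],
\qquad \lambda=\frac{(1-\alpha)n}{n-1}.
\end{equation}
An embedding is \emph{optimal} if it is a global minimizer of $F$. It is \emph{class-ordered} if $G_{jk}\ge G_{jl}$ whenever $k\sim j$ and $l\not\sim j$. When every $q_j$ equals $1/n$ and $d\ge mn-1$, optimal embeddings are class-ordered \citep[Theorem~1 and Proposition~2]{lee}.

We assume $1/n<\alpha<1$, that is, $0<\lambda<1$, and we write
\[
\omega=\frac{1-\lambda}{\lambda}=\frac{\alpha-1/n}{1-\alpha}.
\qquad\text{Thus}\qquad
\lambda<\tfrac12\iff\omega>1\iff\alpha>\tfrac12+\tfrac1{2n}.
\]
The letters $c,C$ denote positive constants that may change from line to line. These constants, those in $O(\cdot)$, and the meaning of ``small'' depend only on $m$, on $\lambda$, and on parameters that a statement fixes. They are uniform for $\lambda$ in compact subsets of the stated range. They do not otherwise depend on $n$ or on the frequencies.

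\section{OPTIMAL EMBEDDING}\label{sec:optimal}

We first define a model of the geometry inside a class, and then show that optimal embeddings follow it.

\subsection{Clipped-Surprisal Embedding Model}

The \emph{surprisal} of subclass $j$ is $s_j=\tau\log(1/q_j)$. Its distribution function in class $i$ is $H_i(t)=\sum_{j\in I_i:\,s_j\le t}q_j$.

\begin{definition}[CSEM]
With $\inf\emptyset=\infty$, define the clipping level of class $i$ and the clipped surprisal of $j\in I_i$ by
\[
t_i=\min\big\{1,\ \inf\{t:H_i(t)>\omega\}\big\},\qquad r_j=\min(s_j,t_i).
\]
Unit vectors $u_1,\dots,u_N$ form the \emph{Clipped-Surprisal Embedding Model} if different classes are orthogonal and
\[
u_j^\top u_k=1-\max(r_j,r_k)\qquad\text{for all } j\ne k \text{ with } j\sim k.
\]
\end{definition}

The distance between two classmates is thus set by the rarer of the two. Common subclasses lie near the center of the class, rarer ones lie farther out, and all those beyond the $\omega$-quantile share the outermost shell. When $\omega\ge1$ the only clipping is at $t_i=1$, which corresponds to orthogonality.

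CSEM exists whenever $d\ge N$. Take $u_j=\one_{[r_j,1]}\oplus\sqrt{r_j}\,e_j$, with a separate copy of $L^2[0,1]$ for each class and orthonormal vectors $e_j$. These vectors span at most $N$ dimensions.

\subsection{Optimal Embeddings Follow CSEM}

The accuracy of the model depends on the temperature and on how well the $\omega$-quantile is determined. With $|\cdot|$ denoting length, let
\[
\eps=\inf_{0<\eta\le1}\Big(\frac{\tau}{\eta}+\max_i\big|\{t\in[0,1]:|H_i(t)-\omega|<\eta\}\big|\Big).
\]
Always $\eps\ge\tau$. If $\lambda<1/2$, the choice $\eta=\min(1,\omega-1)$ gives $\eps=O(\tau)$ for every dataset. If $\lambda>1/2$, then $\eps\to0$ as $\tau\to0$ whenever each $H_i$ converges to a distribution with a unique $\omega$-quantile. The following theorem is proved in Appendix~\ref{app:csem}.

\begin{theorem}[Accuracy of CSEM]\label{thm:csem}
Let $d\ge N$. Every optimal embedding satisfies the following for every class $i$, with constants independent of $N$.
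\begin{enumerate}
\item[(a)] For $0<\lambda<1$,
\[
\sum_{j,k\in I_i}q_jq_k\,\big|G_{jk}-1+\max(r_j,r_k)\big|\le C\eps .
\]
\item[(b)] If $\lambda\ne1/2$, then for every $j\in I_i$,
\[
\sum_{k\in I_i}q_k\,\big|(G_{jk})_+-1+\max(r_j,r_k)\big|\le C\sqrt\eps ,
\]
where $x_+=\max(x,0)$. The positive part can be omitted if $\lambda>1/2$.
\end{enumerate}
\end{theorem}

Part (b) locates each subclass, including those whose weight in the loss is negligible. Part (a) determines the within-class variance, which is the average of $\max(r_j,r_k)$ up to $O(\eps)$.

\begin{remark}
Fix $\alpha\neq1/2$ and let $n$ be large. For distinct instances the variance is $\min(1,\tau\log n)+O(\tau)$, so $\alpha$ has no effect at leading order. Suppose instead that each class follows Zipf's law, $q_j\propto1/j$ for $j\le L$, with $\tau\to0$ and $\tau\log L\to s\in(0,1]$. The surprisal becomes uniform on $[0,s]$, and therefore
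\[
\Var[U_i]\to s\Big(w-\frac{w^3}{3}\Big),\qquad w=\min\Big(1,\frac{\alpha}{1-\alpha}\Big).
\]
The variance now grows with $\alpha$ until $\alpha=1/2$ and is constant afterwards.
\end{remark}

\subsection{A Finer Formula}

For a fixed number of subclasses, none of them too rare, we can also identify the terms of order $\tau$. This covers the critical value of $\alpha$. The proof is in Appendix~\ref{app:exact}.

\begin{theorem}[Moderate Frequencies]\label{thm:exact}
Fix $N$, and let $d\ge N$ and $0<\lambda<1$. The equations
\begin{equation}\label{eq:a}
q_ja_j+2\lambda\sum_{k\sim j,\ k\ne j}q_k\frac{a_j}{a_j+a_k}=1,\qquad j=1,\dots,N,
\end{equation}
have a unique positive solution. If $\Delta=e^{-1/\tau}/\min_jq_j^2$ is small, then every optimal embedding is class-ordered and satisfies
\[
G_{jk}=1-\tau\log\frac{a_j+a_k}{2\lambda}+O(\tau\Delta)\qquad\text{for all } j\ne k\text{ with }j\sim k.
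\]
\end{theorem}

For distinct instances, \eqref{eq:a} gives $a_j=\alpha n$, which recovers SSEM up to the stated error.

\begin{remark}
Let each class have two subclasses, of frequencies $1-q$ and $q$. Fix $\alpha$, and let $q\to0$ and $\Delta\to0$. Since $n\ge1/q$, we have $\lambda=1-\alpha+O(q)$. Then $a_1\to1$, and solving \eqref{eq:a} for $a_2$ gives
\[
\frac{1-G_{12}}{\tau}=o(1)+
\begin{cases}
\log\frac1{1-2\alpha}, & \alpha<\frac12,\\[2pt]
\frac12\log\frac1q, & \alpha=\frac12,\\[2pt]
\log\frac1q+\log\frac{2\alpha-1}{2-2\alpha}, & \alpha>\frac12.
\end{cases}
\]
\end{remark}

\section{PREVENTING THE COLLAPSE OF RARE INSTANCES}

We now study the transition itself. Its location has a simple heuristic explanation. A rare instance that moves away from its class pays in the supervised loss twice, as an anchor and as a positive, at a total rate $2\lambda$. It gains at rate $1$ in its own denominator, and it hardly affects the other denominators. The two rates balance at $\lambda=1/2$.

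\subsection{Variance and the Worst-Placed Instance}\label{sec:worst}

The next proposition shows when the within-class variance controls individual instances. It is proved in Appendix~\ref{app:worst}.

\begin{proposition}[Worst-Placed Instance]\label{prop:worst}
Consider an optimal embedding and any $j\in I_i$.
\begin{enumerate}
\item[(a)] If $\lambda>1/2$, then in every dimension and at every temperature,
\[
\tfrac12\|u_j-\mu_i\|^2\le 1-u_j^\top\mu_i\le\frac{2\lambda\Var[U_i]+\tau\big(m+1+\log(m+1)\big)}{2\lambda-1}.
\]
\item[(b)] If $\lambda<1/2$ and $d\ge N$, then $u_j^\top\mu_i\le(1-s_j)_++C\sqrt\tau$.
\end{enumerate}
\end{proposition}

Above the transition, a subclass of frequency at most $e^{-1/\tau}$ thus loses its alignment with the class mean, however small the variance of the class is.

\subsection{Collapse of Rare Instances}\label{sec:rare}

Where do these instances go? We start from classes with equally frequent members, as in SSEM, and add rare instances in an arbitrary way. The proof is in Appendix~\ref{app:rare}.

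\begin{theorem}[Collapse of Rare Instances]\label{thm:rare}
Fix $\ell\ge1$ and $s>1+1/m$, and let $d\ge N$. Suppose that each class consists of $\ell$ \emph{common} subclasses of equal frequency and any number of \emph{rare} subclasses of total frequency at most $e^{-s/\tau}$. For small $\tau$, every optimal embedding has $\Var[U_i]=O(\tau)$ for all $i$, and the following hold.
\begin{enumerate}
\item[(a)] If $\lambda>1/2$, every instance is within $O(\sqrt\tau)$ of its class mean, and the embedding is class-ordered.
\item[(b)] If $\lambda<1/2$, all rare instances of one class have exactly the same embedding, and rare instances of different classes are within $O(\tau)$ of each other. The inner product of a rare and a common instance is at most $C\tau$.
\end{enumerate}
\end{theorem}

The hyperparameters in (b) satisfy the condition of \citet[Theorem~2]{lee} for avoiding class collapse. Nevertheless, the rare part of each class collapses exactly, and these parts form a single cluster away from all classes.

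The next proposition follows the rare instances on their way to this cluster. It is proved in Appendix~\ref{app:two}.

\begin{proposition}[Sharpness of the Exponents]\label{prop:two}
Fix $\alpha\in(1/2,1)$ and $0<s<1+1/m$, and let $d\ge2m$. Let each class have two subclasses, of frequencies $1-q$ and $q$, where $\tau\to0$ and $\tau\log(1/q)\to s$. At the optimum, the inner product of the two subclasses of one class tends to $1-s$. The inner product of the rare subclasses of two different classes tends to
\[
\frac{m^2s}{m^2-1}-\frac1{m-1}.
\]
\end{proposition}

The last limit is less than $1$ and reaches $1$ at $s=1+1/m$, so the exponent in Theorem~\ref{thm:rare} is sharp for every $m$. The limit exceeds $1-s$, so that the embedding is not class-ordered, once
\[
s>\frac{m(m+1)}{2m^2-1}.
\]
This bound tends to $1/2$ as $m$ grows. Theorem~\ref{thm:exact} guarantees the order for frequencies above $Ce^{-1/(2\tau)}$, so its exponent $1/2$ is the best one that is valid for all $m$. For $m=10$ and $\tau=0.1$, ignoring constant factors, the order is lost at frequency $4\cdot10^{-3}$ and the cluster forms at frequency $2\cdot10^{-5}$.

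\subsection{Distinct Instances in Fixed Dimension}\label{sec:fixed}

Finally, we return to distinct instances and keep the dimension fixed. The loss now treats all members of a class symmetrically, but above the transition its minimizers still send some of them far away. The proof is in Appendix~\ref{app:fixed}.

\begin{theorem}[Outliers in Fixed Dimension]\label{thm:fixed}
Fix $d>m$ and let $q_j=1/n$ for all $j$. For small $\tau$, every optimal embedding has $\Var[U_i]=O(\tau\log\frac1\tau)$ for all $i$, and the following hold.
\begin{enumerate}
\item[(a)] If $\lambda>1/2$, then $\|u_j-\mu_i\|^2=O(\tau\log\frac1\tau)$ for all $i$ and all $j\in I_i$.
\item[(b)] If $\lambda<1/2$ and $n\ge e^{1/\tau}$, then for every unit vector $v$ orthogonal to all class means, some instance has $v^\top u_j\ge2\alpha-1-O(\tau\log\frac1\tau)$.
\end{enumerate}
\end{theorem}

\section{CONCLUSION}

When the members of a class are unequally frequent, the variance created by the self-supervised loss encodes their frequencies up to the $\alpha/(1-\alpha)$-quantile. Beyond $\alpha=1/2$ no clipping remains, and rare instances can leave their classes and merge while the within-class variance stays small. Together with the threshold of \citet{lee}, this gives a two-sided guideline: choose $\alpha$ above the class collapse threshold and bounded away from $1/2$ from below. Our results concern global minimizers of the full-batch loss with one view per instance. The constants depend on $m$ and are not optimized, and we have run no experiments. Mini-batches limit the frequencies that the loss can detect, and their effect on the transition remains open.

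\appendix
\numberwithin{equation}{section}

\section{PROOFS}

\subsection{Basic Properties of Optimal Embeddings}

For an embedding and a vector $v$ with $\|v\|\le1$, define
\[
Z(v)=\sum_kq_ke^{(v^\top u_k-1)/\tau},\quad
Q(v)=\sum_k\frac{q_k}{Z_k}e^{(v^\top u_k-1)/\tau},\quad
R_i(v)=1-v^\top\mu_i,\quad
A=\sum_k\frac{q_k}{Z_k}.
\]
The sums run over all classes. The functions $\log Z$ and $Q$ are convex, and
\[
q_j\le Z_j=Z(u_j),\qquad Z(v)\le m,\qquad Q(v)\le A,\qquad \sum_kq_kQ(u_k)=m.
\]
Comparison with the constant embedding shows that every optimal embedding has
\begin{equation}\label{eq:const}
F\le m\tau\log m.
\end{equation}
A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal.

\begin{lemma}\label{lem:kkt}
Let $d\ge N$. The optimal Gram matrix is unique. A correlation matrix $G$ is optimal if and only if there is $S\succeq0$ with $SG=0$ and
\begin{equation}\label{eq:S}
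S_{jk}=q_jq_k\Big[K_{jk}\Big(\frac1{Z_j}+\frac1{Z_k}\Big)-2\lambda\one_{j\sim k}\Big]\qquad(j\ne k).
\end{equation}
In that case $\sum_kS_{jk}u_k=0$ for all $j$, and every correlation matrix $G'$ satisfies
\begin{equation}\label{eq:gap}
\tfrac12\langle S,G'\rangle\le F(G')-F(G).
\end{equation}
\end{lemma}

\begin{proof}
Every correlation matrix is feasible. Since $Z_j$ contains the constant term $q_j$, the function $\log Z_j$ is strictly convex in the off-diagonal entries of row $j$. Hence $F$ is strictly convex. Its derivative in the variable $G_{jk}=G_{kj}$ is \eqref{eq:S}. The identity matrix is strictly feasible, so the Karush--Kuhn--Tucker conditions are necessary and sufficient, and they are the stated ones. The equation $SGS=0$ gives $\sum_kS_{jk}u_k=0$. Convexity gives $F(G')-F(G)\ge\frac12\langle S,G'-G\rangle$, which is \eqref{eq:gap}.
\end{proof}

\begin{lemma}\label{lem:move}
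Consider an optimal embedding and $j\in I_i$. For every unit vector $v$, and for every $\|v\|\le1$ if $d\ge N$,
\begin{equation}\label{eq:move}
\tau\log Z_j+\tau Q(u_j)+2\lambda R_i(u_j)\le\tau\log\big(q_j+Z(v)\big)+\tau Q(v)+2\lambda R_i(v)+\tau.
\end{equation}
\end{lemma}

\begin{proof}
Replace $u_j$ by a unit vector that has the same inner products as $v$ with the other $N-1$ embeddings. If $d\ge N$, such a vector is obtained by projecting $v$ onto their span and adding an orthogonal component. The new value of $Z_j$ is at most $q_j+Z(v)$. For $k\ne j$, concavity shows that $\log Z_k$ increases by at most $q_j(e^{(v^\top u_k-1)/\tau}-K_{jk})/Z_k$. Weighted by $q_k$, these increases sum to at most $q_j(Q(v)-Q(u_j)+1)$, because $q_j/Z_j\le1$. The variance of class $i$ increases by at most $2q_j(R_i(v)-R_i(u_j))$. Since $F$ cannot decrease, dividing by $q_j$ gives \eqref{eq:move}.
\end{proof}

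\begin{lemma}\label{lem:div}
Every embedding satisfies $A\le e^{1/\tau}$.
\end{lemma}

\begin{proof}
Let $p_j=q_j/(AZ_j)$, a probability vector. By $p^\top Gp\ge0$, symmetry, and Jensen's inequality,
\[
-\frac1\tau\le\sum_{j,k}p_jp_k\log K_{jk}=\sum_{j,k}p_jp_k\log\frac{K_{jk}Z_k}{Z_j}\le\log\sum_{j,k}p_jp_k\frac{K_{jk}Z_k}{Z_j}=-\log A.\qedhere
\]
\end{proof}

\subsection{The Accuracy of CSEM}\label{app:csem}

We write $\E_i$ for the average over independent indices $j,k\in I_i$ with law $q$, and $\E^k$ for the average over $k\in I_i$ alone. By Jensen's inequality, any random variable $X$ satisfies
\begin{equation}\label{eq:plus}
\E X_+\le\tau\log\big(1+\E e^{X/\tau}\big).
\end{equation}
For the optimal embedding, put
\[
b_j=-\tau\log Z_j,\qquad D_{jk}=1-G_{jk}-\max(b_j,b_k).
\]
Then $-\tau\log m\le b_j\le s_j$, and
\begin{equation}\label{eq:D}
e^{-D_{jk}/\tau}\le K_{jk}/Z_j+K_{jk}/Z_k.
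\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:csem}(a)]
For a vector $x$, let $\Lambda_i(x)=\lambda\E_i\max(x_j,x_k)-\E_ix_j$. Then
\[
F(G)=\sum_i\big(\Lambda_i(b)+\lambda\E_iD_{jk}\big).
\]
In CSEM we have $Z_j\le q_j+e^{-r_j/\tau}+(m-1)e^{-1/\tau}\le(m+1)e^{-r_j/\tau}$. Comparison with CSEM therefore gives $F(G)\le\sum_i\Lambda_i(r)+C\tau$.

Let $\hat b_j$ be the nearest point of $[0,1]$ to $b_j$, so that $\hat b_j\le s_j$. Lemma~\ref{lem:div} gives $\E_ie^{(b_j-1)/\tau}\le1$. By \eqref{eq:plus} and the lower bound on $b_j$, we get $\E_i|b_j-\hat b_j|\le\tau\log(2m)$, and so $|\Lambda_i(b)-\Lambda_i(\hat b)|\le C\tau$. By \eqref{eq:D} we have $\E_ie^{-D_{jk}/\tau}\le2$, so \eqref{eq:plus} gives $\E_iD_{jk}\ge\E_i|D_{jk}|-2\tau\log3$. Combining these bounds,
\begin{equation}\label{eq:excess}
\sum_i\big(\Lambda_i(\hat b)-\Lambda_i(r)+\lambda\E_i|D_{jk}|\big)\le C\tau.
\end{equation}

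Fix $i$. If $x$ takes values in $[0,1]$ and has distribution function $H^x$ in class $i$, then
\[
\Lambda_i(x)=\int_0^1\phi(H^x(t))\,dt,\qquad \phi(h)=\lambda(1-h^2)-(1-h)=\lambda(1-h)(h-\omega).
\]
Take $t\in[0,1)$ and write $h=H_i(t)$ and $\hat h=H^{\hat b}(t)$. Since $\{j:s_j\le t\}\subseteq\{j:\hat b_j\le t\}$, we have $\hat h\ge h$. If $t<t_i$, then $\{j:r_j\le t\}=\{j:s_j\le t\}$ and $h\le\omega$, and
\[
\phi(\hat h)-\phi(h)=\lambda(\hat h-h)(1+\omega-\hat h-h)\ge\lambda(\hat h-h)(\omega-h).
\]
If $t\ge t_i$, then $H^r(t)=1$ and $h\ge\omega$, and $\phi(\hat h)-\phi(1)\ge\lambda(1-\hat h)(h-\omega)$. Hence
\[
\Lambda_i(\hat b)-\Lambda_i(r)\ge\lambda\int_0^1|H^{\hat b}(t)-H^r(t)|\,|H_i(t)-\omega|\,dt\ge0.
\]
By \eqref{eq:excess}, both this integral and $\E_i|D_{jk}|$ are at most $C\tau$. For each $t$, one of the sets $\{j:\hat b_j\le t\}$ and $\{j:r_j\le t\}$ contains the other, so $\E_i|\hat b_j-r_j|=\int_0^1|H^{\hat b}-H^r|\,dt$. Splitting this integral according to whether $|H_i(t)-\omega|<\eta$, we obtain
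\begin{equation}\label{eq:br}
\E_i|b_j-r_j|\le C\eps.
\end{equation}
Together with $\E_i|D_{jk}|\le C\tau$, this proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csem}(b)]
We may assume $\eps\le1$. Fix $j\in I_i$, and define
\[
\Psi(x)=\E^k\max(x,r_k),\qquad \Phi(x)=2\lambda\Psi(x)-x.
\]
The slope of $\Psi$ at $x$ is $H^r(x)$. We estimate both sides of \eqref{eq:move} for a suitable $v$.

\emph{The right side.} Let $M=\lceil\eps^{-1/2}\rceil$. Sort $I_i$ by increasing $r_k$ and cut the measure $q$ into $M$ consecutive pieces of mass $1/M$, splitting atoms if necessary. Normalize the pieces to probability measures $\pi_1,\dots,\pi_M$, each at most $Mq$. Let $\pi_{M+1}$ be the point mass at an extra index $0$ with $u_0=0$ and $r_0=1$. The means of $r$ under these measures are nondecreasing, and the last is $1$.

If $r_j$ is at least the first mean, let $\pi$ be a mixture of two consecutive measures with $\E_\pi r=r_j$. The slope of $\Psi$ varies by at most $2/M$ inside the range of $r$ under $\pi$. Otherwise let $\pi=\pi_1$. Then the slope of $\Psi$ is at most $1/M$ to the left of the largest value of $r$ under $\pi$. In both cases,
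\[
\E_\pi r\ge r_j,\qquad \E_\pi\Psi(r)\le\Psi(r_j)+2/M.
\]
Let $v=\E_\pi u$. The extra index satisfies $\tau\log Z(0)=-r_0+\tau\log m$ and $R_i(0)=\Psi(r_0)$, and Lemma~\ref{lem:div} gives $Q(0)\le1$. Convexity, \eqref{eq:br} and part (a) now give
\[
\tau\log Z(v)\le-r_j+CM\eps,\qquad Q(v)\le Mm+1,\qquad R_i(v)\le\Psi(r_j)+2/M+CM\eps.
\]
Since $q_j\le e^{-r_j/\tau}$, the right side of \eqref{eq:move} is at most $\Phi(r_j)+C\sqrt\eps$.

\emph{The left side.} By \eqref{eq:D}, $\E^ke^{-D_{jk}/\tau}\le1+Q(u_j)$. With \eqref{eq:plus} and \eqref{eq:br}, this gives
\[
R_i(u_j)=\E^k\max(b_j,b_k)+\E^kD_{jk}\ge\Psi(b_j)-C\eps+\E^k|D_{jk}|-2\tau\log(2+Q(u_j)).
\]
Since $x-4\log(2+x)\ge-4$ for $x\ge0$, the term $\tau Q(u_j)$ in \eqref{eq:move} absorbs the logarithm. We conclude that
\begin{equation}\label{eq:Phi}
\Phi(b_j)-\Phi(r_j)+2\lambda\E^k|D_{jk}|\le C\sqrt\eps.
\end{equation}

\emph{Conclusion.} To the left of $t_i$, the slope of $\Phi$ is at most $2\lambda\min(\omega,1)-1=-|2\lambda-1|$. To the right of $t_i$, it equals $2\lambda-1$. Since $b_j\le s_j$, either $b_j\le r_j\le t_i$ or $b_j>r_j=t_i$. In the first case, and in the second if $\lambda>1/2$, we get $\Phi(b_j)-\Phi(r_j)\ge|2\lambda-1|\,|b_j-r_j|$. Then \eqref{eq:Phi} and \eqref{eq:br} give the claim without the positive part. Taking the positive part does not increase the error, because $1-\max(r_j,r_k)\ge0$.

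In the remaining case, $\lambda<1/2$ and $b_j>r_j=1$, so the model value is $0$. Here $\E^ke^{G_{jk}/\tau}\le e^{1/\tau}Z_j\le1$, and \eqref{eq:plus} gives $\E^k(G_{jk})_+\le\tau\log2$.
\end{proof}

\subsection{Moderate Frequencies}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{The equations.} With $a_j=e^{x_j}$, the equations \eqref{eq:a} for one class describe the critical points of the strictly convex function
\[
\sum_jq_j(q_je^{x_j}-x_j)+\lambda\sum_{j\ne k}q_jq_k\log(e^{x_j}+e^{x_k}),
\]
where the second sum is over ordered pairs. This function is at least $\sum_jq_j\big(q_je^{x_j}-(1-\lambda+\lambda q_j)x_j\big)$, so it is coercive and has exactly one critical point. At the smallest $a_j$, equation \eqref{eq:a} gives $1\le q_ja_j+\lambda(1-q_j)$, so that $a_j\ge1$. Hence $1\le a_j\le1/q_j$ for all $j$. We can also write \eqref{eq:a} as
\[
q_j(a_j-\lambda)=1-2\lambda\sum_{l\sim j}q_l\frac{a_j}{a_j+a_l},
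\]
where the sum now includes $l=j$. If $k\sim j$ and $a_k\ge a_j$, this shows that $q_k(a_k-\lambda)\le q_j(a_j-\lambda)$, and therefore
\begin{equation}\label{eq:mono}
(1-\lambda)q_ka_k\le q_ja_j.
\end{equation}

\emph{A competitor.} Let $G'$ have unit diagonal, entries $1-\tau\log\frac{a_j+a_k}{2\lambda}$ between different subclasses of one class, and zeros between classes. On each class, with an entrywise error,
\[
G'/\tau=B+\operatorname{diag}\big(\log(a_j/\lambda)\big)+O(\Delta),\qquad
B_{jk}=\log\Big(1+\frac{2\lambda e^{1/\tau}}{a_j+a_k}\Big).
\]
The formula $\log(1+L/x)=\int_0^\infty e^{-xt}(1-e^{-Lt})\,dt/t$ shows that $B\succeq0$. Since $\log(a_j/\lambda)\ge\log(1/\lambda)>0$, we have $G'\succeq c\tau I$ for small $\Delta$.

Let $W$ be the function obtained from $F$ by deleting the terms with $k\not\sim j$ from each $Z_j$. It is convex, and $W\le F$. By \eqref{eq:a}, the shortened sum $Z_j$ equals $1/a_j$ at $G'$. The formula \eqref{eq:S} for the derivative then shows that $G'$ is a critical point of $W$, and hence a minimizer. For the optimal $G$, it follows that
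\[
F(G')-F(G)\le F(G')-W(G')\le\tau(m-1)e^{-1/\tau}\sum_jq_ja_j\le C\tau e^{-1/\tau}.
\]
By \eqref{eq:gap}, $\operatorname{tr}S=O(e^{-1/\tau})$. Since $S\succeq0$, every entry of $S$ obeys the same bound. With $\tilde a_j=1/Z_j$, this means that
\begin{equation}\label{eq:K}
K_{jk}(\tilde a_j+\tilde a_k)=2\lambda\one_{j\sim k}+O\Big(\frac{e^{-1/\tau}}{q_jq_k}\Big)\qquad(j\ne k).
\end{equation}

\emph{Comparison.} Substituting \eqref{eq:K} into $\tilde a_jZ_j=1$ shows that $\tilde a$ solves \eqref{eq:a} with right side $1+O(\Delta q_j)$. At an index that maximizes $\tilde a_j/a_j$, we have $\frac{\tilde a_j}{\tilde a_j+\tilde a_k}\ge\frac{a_j}{a_j+a_k}$ for all $k$, and so $\tilde a_j-a_j\le C\Delta$. At an index that minimizes the ratio, we get $\tilde a_j-a_j\ge-C\Delta$ in the same way. Since $a_j\ge1$, every ratio $\tilde a_j/a_j$ is $1+O(\Delta)$. Now \eqref{eq:K} gives the stated formula.

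Finally, let $k\sim j$ and $l\not\sim j$. By \eqref{eq:K} and \eqref{eq:mono},
\[
\frac{K_{jl}}{K_{jk}}\le\frac{Ce^{-1/\tau}\max(a_j,a_k)}{q_lq_ja_j}\le C\Delta<1,
\]
so the embedding is class-ordered.
\end{proof}

\subsection{The Worst-Placed Instance}\label{app:worst}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
The first inequality in (a) follows from $\|\mu_i\|\le1$. Jensen's inequality over class $i$ gives $\tau\log Z_j\ge-R_i(u_j)$, so the left side of \eqref{eq:move} is at least $(2\lambda-1)R_i(u_j)$. Take $v=u_k$ and average over $k\in I_i$. We have $q_j+Z_k\le m+1$, $\E^kQ(u_k)\le m$ and $\E^kR_i(u_k)=\Var[U_i]$, which proves (a). Part (b) follows from Theorem~\ref{thm:csem}(b), because $\eps=O(\tau)$ and $1-r_j=(1-s_j)_+$ when $\lambda<1/2$.
\end{proof}

\subsection{Collapse of Rare Instances}\label{app:rare}

We use the following consequence of the Perron--Frobenius theorem: if a positive semidefinite matrix has strictly negative off-diagonal entries, then its kernel is zero or is spanned by a vector with positive entries.

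\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Decreasing $s$ weakens the hypothesis, so assume $s<1+1/(m-1)$. Put $\kappa=e^{-s/\tau}$ and $\kappa_0=e^{-(1+1/m)/\tau}$, so that $\kappa/\kappa_0\to0$. Let $\mathcal C$ be the set of common subclasses, and let $w_i$ be the average of the common embeddings of class $i$. By uniqueness, $G$ is invariant under permutations of the common subclasses of one class. Hence, for $h\in\mathcal C\cap I_i$, the \emph{residual} $u_h-w_i$ is orthogonal to $w_i$ and to every embedding outside $\mathcal C\cap I_i$. Let $S$ be as in Lemma~\ref{lem:kkt}, and put $\theta=\one_{\mathcal C}^\top S\one_{\mathcal C}\ge0$.

\emph{Step 1: the common subclasses.} Let $F_0$ be the function \eqref{eq:F} for the common subclasses alone, with frequencies $1/\ell$. Uniformly over correlation matrices, $F=F_0+O(\kappa)$. Indeed, $Z_h\ge1/(2\ell)$ for common $h$, and $\tau|\log Z_j|=O(1)$ for all $j$. Also $F_0(G)\ge-m\tau\log\ell+\lambda\sum_i(1-\|w_i\|^2)$, so \eqref{eq:const} gives $\|w_i\|^2=1-O(\tau)$. Since $\mu_i=w_i+O(\kappa)$, we obtain $\Var[U_i]=O(\tau)$.

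Form $G'$ from $G$ by setting the entries between common subclasses of different classes to $1-s$, and all off-diagonal entries involving a rare subclass to $0$. On $\mathcal C$, this is the Gram matrix of the residuals plus a block-constant matrix. The block values form an $m\times m$ matrix with diagonal entries $\|w_i\|^2$ and off-diagonal entries $1-s$, whose smallest eigenvalue tends to $1-(m-1)(s-1)>0$. Thus $G'$ is a correlation matrix and $G'\succeq c\,\one_{\mathcal C}\one_{\mathcal C}^\top$. The values $F_0(G)$ and $F_0(G')$ differ only through the cross-class terms of the sums $Z_h$, and these terms are $O(\kappa)$ at $G'$. So \eqref{eq:gap} gives
\[
c\,\theta\le F(G')-F(G)\le C\kappa-c\tau\max_{i\ne i'}e^{(w_i^\top w_{i'}-1)/\tau}.
\]
For small $\tau$, it follows that
\begin{equation}\label{eq:bulk}
\theta\le C\kappa,\qquad w_i^\top w_{i'}\le1-s+\tau\log(C/\tau)\le-1/m\quad(i\ne i').
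\end{equation}
Part (a) follows from \eqref{eq:bulk} and Proposition~\ref{prop:worst}(a).

Assume now that $\lambda<1/2$ and that some rare subclass exists. By \eqref{eq:bulk}, the average $\bar w$ of the $w_i$ has norm at most $1/m$. Jensen's inequality then gives $Z_j\ge\frac m2e^{(u_j^\top\bar w-1)/\tau}\ge\kappa_0$ for every $j$.

\emph{Step 2: the rare subclasses share a direction.} For rare $j$, formula \eqref{eq:S} gives
\[
\sigma_j:=\sum_{h\in\mathcal C}S_{jh}\ge q_j\big(1-m\kappa/\kappa_0-2\lambda\big)\ge cq_j.
\]
In particular $S\one_{\mathcal C}\ne0$, so $\theta>0$. The matrix $S'_{jk}=S_{jk}-\sigma_j\sigma_k/\theta$, indexed by the rare subclasses, is a Schur complement and hence positive semidefinite. For $j\ne k$ we have $S'_{jk}\le q_jq_k(2/\kappa_0-c/\kappa)<0$.

Let $V$ be the span of all differences of common embeddings. All common embeddings have the same projection $z$ onto $V^\perp$, and $\|z\|\le\|\bar w\|\le1/m$. For rare $j$, write $u_j=x_j+\xi_j$ with $x_j\in V^\perp$ and $\xi_j\in V$. Project the equations $\sum_kS_{jk}u_k=0$ onto $V^\perp$, and add up those for the common subclasses. This gives
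\[
\theta z+\sum_{k\text{ rare}}\sigma_kx_k=0,\qquad \sigma_jz+\sum_{k\text{ rare}}S_{jk}x_k=0\quad(j\text{ rare}).
\]
Eliminating $z$ yields $\sum_kS'_{jk}x_k=0$. By the Perron--Frobenius fact, the $x_j$ are positive multiples of one vector. The first equation then shows that $x_j^\top z\le0$.

\emph{Step 3: the components in $V$ are small.} The space $V$ is the orthogonal sum of the span of the residuals and $V_0=\operatorname{span}\{w_i-w_{i'}\}$. The vectors $w_i$ and the rare embeddings are orthogonal to the residuals, so $w_i-z$ and $\xi_j$ lie in $V_0$, which has dimension at most $m-1$. The vectors $w_i-z$ have pairwise inner products $w_i^\top w_{i'}-\|z\|^2\le-1/m$.

By the Perron--Frobenius fact, any $m$ vectors in the unit ball of $\mathbb R^{m-1}$ with pairwise inner products at most $-1/m$ span the space and have a linear dependence with positive coefficients. Every unit vector therefore has a positive inner product with one of them. Such configurations form a compact set, so
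\[
\gamma_j:=\max_{i}\xi_j^\top w_{i}=\max_i\xi_j^\top(w_i-z)\ge c\|\xi_j\|.
\]

Apply Lemma~\ref{lem:move} to a rare $j\in I_i$ with $v=x_j$. Put $\zeta=x_j^\top z\ge-1/m$. A common embedding of class $i'$ has inner product $\zeta$ with $v$ and $\zeta+\xi_j^\top w_{i'}$ with $u_j$. Since $\kappa\le\kappa_0\le e^{(\zeta-1)/\tau}$, we have
\[
Z_j\ge\tfrac12e^{(\zeta+\gamma_j-1)/\tau},\qquad q_j+Z(v)\le Ce^{(\zeta-1)/\tau}.
\]
Moreover, $Q(v)\le A\le m\ell+m\kappa/\kappa_0$ and $R_i(v)-R_i(u_j)=\xi_j^\top\mu_i\le\gamma_j+C\kappa$. So \eqref{eq:move} gives $(1-2\lambda)\gamma_j\le C\tau$, and $\|\xi_j\|=O(\tau)$.

The vectors $x_j$ thus have norm $1-O(\tau^2)$ and point in one direction, so all rare embeddings are within $O(\tau)$ of each other. Their inner products with common embeddings are at most $\zeta+\gamma_j\le C\tau$.

\emph{Step 4: exact collapse inside a class.} Merge the rare subclasses of each class into one. Steps 1 and 2 apply to the merged dataset, and we now use $S$, $\sigma$ and $\theta$ for its optimum. A merged rare subclass $J$ has $S_{JJ}\ge\sigma_J^2/\theta\ge cq_J^2/\kappa$ and $Z_J\ge\kappa_0$, so
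\[
\nu_J:=S_{JJ}/q_J^2-2/Z_J+2\lambda>0.
\]
Give each original subclass $j$ the embedding of the merged subclass $[j]$ that contains it. Let $\widetilde S$ be the sum of the matrix with entries $q_jq_kS_{[j][k]}/(q_{[j]}q_{[k]})$ and, for each merged rare $J$, the block
\[
\nu_J\big(q_Jq_j\one_{j=k}-q_jq_k\big)_{j,k\in J}.
\]
Each summand is positive semidefinite and annihilates the Gram matrix of this embedding. For $j\ne k$ in $J$ we have $\widetilde S_{jk}=q_jq_k(2/Z_J-2\lambda)$, which is \eqref{eq:S} with $K_{jk}=1$. The other off-diagonal entries inherit \eqref{eq:S} from $S$. By Lemma~\ref{lem:kkt}, this embedding has the unique optimal Gram matrix of the original dataset.
\end{proof}

\subsection{Sharpness of the Exponents}\label{app:two}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Since $n\ge1/q$, we have $\lambda\to1-\alpha$. We construct a certificate of rank one. Given parameters $(A_1,A_2,g,\rho)$, set
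\[
(a_j,y_j)=\big(A_1,\ e^{(g-1)/(2\tau)}\big)\ \text{ for common }j,\qquad
(a_j,y_j)=\frac1q\big(A_2,\ \rho e^{(g-1)/(2\tau)}\big)\ \text{ for rare }j.
\]
Define a symmetric matrix $G$ with unit diagonal by
\[
K_{jk}=\frac{y_jy_k+2\lambda\one_{j\sim k}}{a_j+a_k}\qquad(j\ne k).
\]
By Lemma~\ref{lem:kkt}, with $S_{jk}=q_jy_jq_ky_k$, this matrix is optimal if $G\succeq0$ and
\begin{equation}\label{eq:four}
a_jZ_j-1=0,\qquad e^{(1-g)/(2\tau)}\sum_kq_ky_kG_{jk}=0\qquad\text{for all }j.
\end{equation}
By symmetry these are four equations. We solve them near the point
\[
(A_1,A_2,g,\rho)=\Big(1,\ 2\alpha-1,\ g_0,\ \frac1m\Big),\qquad g_0=\frac{s}{m^2-1}-\frac1{m-1}.
\]
The hypothesis $s<1+1/m$ says that $g_0+s<1$. So $e^{(g-1)/\tau}/q\to0$ uniformly on a small neighborhood of this point. On that neighborhood, the entries of $G$ converge uniformly. The limit is $1-s$ for the two subclasses of one class, $g+s$ for two rare subclasses of different classes, and $g$ for every other pair from different classes. With $\Gamma=1+(m-1)g$, the left sides of \eqref{eq:four} converge uniformly to
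\[
A_1-1,\qquad A_2+1-2\alpha,\qquad \Gamma+\rho(\Gamma-s),\qquad \Gamma-s+\rho\big(\Gamma+(m-1)s\big).
\]
These functions vanish at the chosen point, where $\Gamma=s/(m+1)$. Their Jacobian determinant in $(A_1,A_2,\Gamma,\rho)$ is $(1+\rho)ms\ne0$. The Brouwer degree is stable under uniform perturbations, so for small $\tau$ the equations \eqref{eq:four} have solutions that converge to this point.

It remains to check that $G\succeq0$ at these solutions. Let $X$ be the $2\times2$ block of $G$ inside a class and $Y$ the block between two classes. Then $G$ is orthogonally similar to the direct sum of $X+(m-1)Y$ and $m-1$ copies of $X-Y$. The first matrix is singular by \eqref{eq:four}, and its trace tends to $2\Gamma+(m-1)s>0$, so it is positive semidefinite. The second tends to
\[
\begin{pmatrix}1-g_0&1-g_0-s\\1-g_0-s&1-g_0-s\end{pmatrix},
\]
which is positive definite. Thus $G$ is optimal, and the two limits are $1-s$ and $g_0+s$, as stated.
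\end{proof}

\subsection{Outliers in Fixed Dimension}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
A maximal $\sqrt\tau$-separated set partitions the sphere into at most $(1+2/\sqrt\tau)^d$ cells of diameter at most $2\sqrt\tau$. Inside a cell we have $K_{jk}\ge e^{-2}$, so each cell contributes at most $e^2$ to $A$. Hence $A\le C\tau^{-d/2}$. Jensen's inequality gives $-\sum_jq_j\log Z_j\le m\log(A/m)$. With \eqref{eq:const}, we get
\[
\lambda\sum_i\Var[U_i]\le m\tau\log A=O\big(\tau\log\tfrac1\tau\big).
\]
Part (a) now follows from Proposition~\ref{prop:worst}(a).

For (b), let $h=\max_kv^\top u_k$, which is nonnegative because $v$ is orthogonal to the class means. Since $1-2\lambda=2\alpha-1-O(1/n)$, we may assume $h<1-2\lambda$. Then $Q(v)\le Ae^{-2\lambda/\tau}=O(1)$. Choose $j$ with $1/Z_j\le A$, which is possible by the definition of $A$, and let $i$ be its class. Since $q_j\le e^{-1/\tau}$, we have $q_j+Z(v)\le(m+1)e^{(h-1)/\tau}$. Also $R_i(v)=1$ and $R_i(u_j)\ge0$. Lemma~\ref{lem:move} gives
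\[
-\tau\log A\le h-1+2\lambda+O(\tau),
\]
which is the required bound on $h$.
\end{proof}

\end{document}
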